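# The Social Cost of No-Regret Learning in Repeated Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider procurement auctions with arbitrary market constraints, played repeatedly by $n$ bidders with fixed private costs in $[0,1]$. We ask how much social cost must be lost if the auctioneer knows only that each bidder has average regret at most $\epsilon$. For the best mechanism in the worst market, we prove that the answer is $(1-o(1))\,n^2\epsilon$ as $\epsilon\to0$, for every $n\ge3$. The upper bound is attained by a mechanism that needs no convexity and has only efficient coarse-correlated equilibria. A variant also yields core payments, up to an arbitrarily small fee. The lower bound holds for every mechanism with finite message sets, whatever its payments. For two bidders, the answer lies between $1$ and $1+\epsilon$ for every $\epsilon>0$, so no mechanism is essentially better than letting one bidder dictate the outcome. We prove the analogous statement for dominant-strategy mechanisms with any number of bidders.

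## 1. Introduction

Markets for electrical energy and reserves procure similar goods from the same suppliers many times. Their purpose is to satisfy the market constraints at the lowest total production cost, called the social cost. The suppliers do not know each other's costs, and they adjust their bids from experience. A weak and widely used model of this behavior is that each supplier has small regret. The empirical distribution of play is then an approximate coarse-correlated equilibrium (CCE).

Karaca et al. (2020) showed how bidders can use partially observed auction data to reduce their regret in a general class of such markets. In their experiments on the Swiss reserve market, no-regret bidding led to a higher social cost than truthful bidding. They noted that the relation between regret and social cost is unclear, and they left open the design of mechanisms with low social cost at coarse-correlated equilibria.

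This paper determines that relation in the worst case over markets. Let $\Gamma_n(\epsilon)$ be the smallest excess social cost that can be guaranteed in every market with $n$ bidders whose average regrets are at most $\epsilon$. We make three contributions. First, we prove that
$$n^2\epsilon\,(1-5n\sqrt\epsilon)\le\Gamma_n(\epsilon)\le n^2\epsilon\qquad\text{for all }n\ge3 .$$
The mechanism behind the upper bound does not depend on $\epsilon$, always selects a feasible allocation, and has a variant with near-core payments. Second, we prove that $1\le\Gamma_2(\epsilon)\le1+\epsilon$ for all $\epsilon>0$. This lower bound extends to any number of bidders under the usual conventions that bidders may withdraw, losers are not paid, and payments are capped. Third, we prove that the best guarantee of a dominant-strategy mechanism lies between $n-1$ and $n-1+\epsilon$.

Earlier work approaches the question from several sides. Smoothness arguments bound the inefficiency of the CCEs of given auctions by constant factors (Syrgkanis and Tardos, 2013). For the single-item first-price auction such a loss does occur, although all correlated equilibria are efficient (Feldman et al., 2016). Closest to our design problem, Banerjee et al. (2025) implement Maskin-monotonic rules on finite state spaces in correlated equilibrium. That concept corresponds to the stronger requirement of vanishing swap regret, and their result also covers two agents. Aggarwal et al. (2024) make mean-based learners bid truthfully by randomizing single-item auctions. For divisible goods, Healy and Mathevet (2012) design contractive mechanisms, and Hart and Mas-Colell (2015) study regret matching in trading games. Our upper bound assumes only small external regret and allows non-convex constraints. On the negative side, Roughgarden (2014) proves lower bounds for mechanisms whose action sets are not too large. Our lower bounds hold for finite message sets of any size. We are not aware of earlier matching bounds on $\Gamma_n(\epsilon)$.

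Section 2 introduces the model. Section 3 presents the mechanism and the lower bounds, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Repeated Auction Framework

We use the procurement setting of Karaca et al. (2020), with finitely many supply levels. Each bidder $\ell\in\mathcal N=\{1,\dots,n\}$ has a finite set $\mathbb X_\ell\subset\mathbb R_+^q$ of possible allocations, with $0\in\mathbb X_\ell$. An arbitrary set $\mathbb S\subset\mathbb R^q_+$ describes the constraints. These sets form the *market*. Its feasible *dispatches* are the elements of
$$\mathcal Z=\Big\{z\in\prod_\ell\mathbb X_\ell\ \Big|\ \sum_\ell z_\ell\in\mathbb S\Big\},$$
which we assume to be nonempty.

Bidder $\ell$ has a private cost function $c_\ell:\mathbb X_\ell\to[0,1]$ with $c_\ell(0)=0$. The set $\mathcal C$ of all cost profiles is a cube. The social cost and its optimal value are
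$$C(z)=\sum_\ell c_\ell(z_\ell),\qquad J(c)=\min_{z\in\mathcal Z}C(z).\tag{1}$$

A *mechanism* $\mathcal M$ gives each bidder a finite message set $\mathcal K_\ell$. It maps each message profile $m$ to a random dispatch $x(m)\in\mathcal Z$ and to payments $p_\ell(m)$ with finite means. It may depend on the market but not on the costs, and it is the same in every round. Examples are the pay-as-bid, marginal-price and Vickrey–Clarke–Groves (VCG) auctions with bids on a finite grid. The utility of bidder $\ell$ and the *excess social cost* are
$$u_\ell(m;c)=\mathbb E\big[p_\ell(m)-c_\ell(x_\ell(m))\big],\qquad \Delta(m;c)=\mathbb E\big[C(x(m))\big]-J(c).$$
Both extend to distributions over message profiles by taking expectations.

Our lower bounds use two markets with a size parameter $Q\in\mathbb N$.

- In the *balance market* there is one good, $\mathbb X_\ell=\{0,\dots,Q\}$, and total supply must equal $Q$.
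- In the *complementary market* each bidder supplies a good of her own, and all $n$ goods must be supplied at a common level $k\in\{1,\dots,Q\}$. We identify a dispatch with its level.

### 2.2 No-Regret Learning and Social Cost

Let $\sigma$ be a distribution over message profiles. The *gain* of bidder $\ell$ from switching to an independently drawn mixed message $s_\ell$ is
$$g_\ell(s_\ell,\sigma;c)=\mathbb E_{m\sim\sigma}\big[u_\ell(s_\ell,m_{-\ell};c)-u_\ell(m;c)\big].$$

**Definition 1 (Regret and CCE).** If $\sigma_T$ is the empirical distribution of the profiles $m(1),\dots,m(T)$, the *regret* of bidder $\ell$ is $R_\ell(T)=T\max_{s_\ell}g_\ell(s_\ell,\sigma_T;c)$. A distribution $\sigma$ is an *$\epsilon$-CCE* for $c$ if $g_\ell(s_\ell,\sigma;c)\le\epsilon$ for all $\ell$ and $s_\ell$. A $0$-CCE is called a CCE.

Thus all average regrets are at most $\epsilon$ exactly when $\sigma_T$ is an $\epsilon$-CCE. A mixed Nash equilibrium always exists and is a CCE.

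**Definition 2 (Social cost of regret).** Let $\Gamma(\mathcal M,\epsilon)$ be the supremum of $\Delta(\sigma;c)$ over all $c\in\mathcal C$ and all $\epsilon$-CCEs $\sigma$ for $c$. Define
$$\Gamma_n(\epsilon)=\sup_{\text{markets with $n$ bidders}}\ \inf_{\mathcal M}\ \Gamma(\mathcal M,\epsilon).$$

A useful benchmark is *dictatorship*, in which bidder 1 selects the dispatch and nobody is paid. In an $\epsilon$-CCE her expected cost is within $\epsilon$ of its minimum, and every other cost is at most $1$. Dictatorship therefore guarantees
$$\Gamma(\mathcal M,\epsilon)\le n-1+\epsilon .\tag{2}$$

## 3. Mechanism Design for No-Regret Bidders

### 3.1 Peer-Pricing Mechanism

Let $n\ge3$. Each bidder will propose a dispatch and face a tariff chosen by another bidder, who profits from setting the tariff against any disagreement. Letting agents set each other's prices goes back to Hurwicz (1979) and Walker (1981). We arrange the transfers so that their strategic part is pairwise and sums to zero. This structure is known to constrain CCEs (Even-Dar et al., 2009; Cai et al., 2016).

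Fix $\eta\in(0,1]$. For $b\in\mathcal C$, define the tariff
$$\pi^b_\ell(z)=b_\ell(z_\ell)-\frac\eta n\sum_{j}b_j(z_j),$$
which is linear in $b$. Give each bidder $\ell$ an *assessor* $A(\ell)\notin\{1,\ell\}$, for instance $A(2)=3$ and $A(\ell)=2$ otherwise.

> **Mechanism 1 (Peer pricing).**
>
> 1. Each bidder $\ell$ proposes a dispatch $z^\ell\in\mathcal Z$. Bidder 1 also sends a reference dispatch $z^0\in\mathcal Z$.
> 2. At the same time, for each $\ell$, the assessor $A(\ell)$ sends a vertex $b^\ell$ of $\mathcal C$. Write $\pi_\ell=\pi_\ell^{b^\ell}$.
> 3. The dispatch is $x=z^i$, with $i$ drawn uniformly from $\mathcal N$.
> 4. Bidder $\ell$ is paid
> $$p_\ell=\pi_\ell(x)+\frac1n\sum_{j:A(j)=\ell}\big[\pi_j(z^0)-\pi_j(z^j)\big]+\frac{\mathbf 1\{\ell=1\}}n\sum_j\big[\pi_j(z^2)-\pi_j(z^0)\big].$$

Let $z^*$ solve (1). Let $s^*_\ell$ be the mixed message in which every dispatch sent by bidder $\ell$ equals $z^*$, and every vertex she sends is drawn with mean $c$. This message appears only in the analysis, and no bidder needs to know it.

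**Fact 1.** *For every message profile $m$,*
$$n\sum_\ell g_\ell(s_\ell^*,m;c)=\eta\,\Delta(m;c)+(1-\eta)\big[C(z^0)-J(c)\big].\tag{3}$$

**Proof.** Up to terms that do not depend on the message of bidder $\ell$, the quantity $nu_\ell$ equals
$$w_\ell=\pi_\ell(z^\ell)-c_\ell(z^\ell_\ell)+\sum_{j:A(j)=\ell}\big[\pi_j(z^0)-\pi_j(z^j)\big]-\mathbf 1\{\ell=1\}\sum_j\pi_j(z^0).\tag{4}$$
The tariffs cancel in the sum over bidders, so $\sum_\ell w_\ell=-\sum_\ell c_\ell(z_\ell^\ell)$.

In each term of (4), the tariff and its argument are chosen by different bidders. Hence, when bidder $\ell$ alone switches to $s^*_\ell$, the expectation of $w_\ell$ becomes
$$\pi_\ell(z^*)-c_\ell(z^*_\ell)+\sum_{j:A(j)=\ell}\big[\pi^c_j(z^0)-\pi^c_j(z^j)\big]-\mathbf 1\{\ell=1\}\sum_j\pi_j(z^*).$$
Summing over $\ell$ and subtracting $\sum_\ell w_\ell$ gives
$$-J(c)+\sum_j\pi_j^c(z^0)+\sum_j\big[c_j(z^j_j)-\pi^c_j(z^j)\big]=-J(c)+(1-\eta)C(z^0)+\frac\eta n\sum_jC(z^j).$$
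This is the right side of (3). ∎

For $K\subseteq\mathcal N$, let $J_{-K}(c)$ be the optimal value of (1) under the additional constraints $z_\ell=0$ for $\ell\in K$. It is $+\infty$ if these constraints are infeasible.

**Theorem 1.** *In every market with $n\ge3$ bidders, Mechanism 1 has the following properties.*

*(i) For every cost profile and every sequence of play,*
$$\sum_{t=1}^T\Delta(m(t);c)\le\frac n\eta\sum_\ell R_\ell(T).$$
*Moreover, $\Gamma(\mathcal M,\epsilon)\le n^2\epsilon/\eta$ for all $\epsilon\ge0$. In particular, every CCE is efficient.*

*(ii) Suppose that $\eta<1$ and that (1) has a unique solution. In every CCE, the expected utilities $U_\ell$ satisfy*
$$\sum_{\ell\in K}U_\ell\le J_{-K}(c)-J(c)\qquad\text{for all }K\subseteq\mathcal N,\tag{5}$$
*and $U_\ell\ge-\eta$ whenever $J_{-\{\ell\}}(c)<\infty$.*

**Proof.** The last term of (3) is nonnegative. Part (i) follows by summing (3) over the rounds, or by averaging it over an $\epsilon$-CCE.

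For (ii), averaging (3) over a CCE shows that $z^0=z^1=\dots=z^n=z^*$ almost surely. The last two terms of each payment therefore vanish. With $\bar\pi_\ell=\mathbb E[\pi_\ell]$, we obtain $U_\ell=\bar\pi_\ell(z^*)-c_\ell(z^*_\ell)$.

The assessor terms in (4) stay zero whatever the assessor sends. A deviation to the proposal $z$, and a deviation of bidder 1 to the reference dispatch $z$, thus give
$$\bar\pi_\ell(z)-c_\ell(z_\ell)\le U_\ell,\qquad \sum_j\bar\pi_j(z^*)\le\sum_j\bar\pi_j(z)\qquad\text{for all }z\in\mathcal Z.$$
If $z_\ell=0$, then $-\eta\le\bar\pi_\ell(z)\le0$, which proves $U_\ell\ge-\eta$. If $z_\ell=0$ for all $\ell\in K$, then
$$J(c)+\sum_jU_j=\sum_j\bar\pi_j(z^*)\le\sum_{j\notin K}\bar\pi_j(z)\le C(z)+\sum_{j\notin K}U_j .$$
Minimizing over such $z$ proves (5). ∎

The inequalities (5), together with $U_\ell\ge0$, define the core of the auction (Day and Milgrom, 2008). Here they hold with respect to the true costs. In particular, no bidder earns more than under truthful VCG. A flat payment of $\eta$ restores individual rationality in expectation for every bidder who is not indispensable.

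If the messages are published after each round, a bidder can evaluate (4) for all of her messages and so has full-information feedback. Her utility varies by at most $4$ with her own message, and $\log|\mathcal K_\ell|\le(n+2)\sum_j|\mathbb X_j|$. When all bidders run Hedge (Freund and Schapire, 1997), the expected average excess cost is therefore $O(T^{-1/2})$, with a constant polynomial in $n$, $\sum_j|\mathbb X_j|$ and $1/\eta$.

The factor $n$ in Theorem 1 arises because each proposal is selected with probability only $1/n$. One might hope to avoid it by making every bidder pivotal, as VCG does, or by using large penalties. The next theorem rules out any first-order improvement.

**Theorem 2.** *For every $n\ge3$ and $\epsilon>0$,*
$$n^2\epsilon\,(1-5n\sqrt\epsilon)\le\Gamma_n(\epsilon)\le n^2\epsilon .$$

The upper bound is Theorem 1 with $\eta=1$. The lower bound is proved in Appendix B. By duality, any guarantee comes with a weight for each bidder's regret, and these weights may change with the costs. We use a fixed point to find costs that are inversely proportional to their own weights. We then connect two such cost profiles by a path of mixed messages along which all payments cancel.

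### 3.2 Auctions with Two Bidders

Mechanism 1 needs a third bidder so that nobody prices a dispatch that she sent herself. Without a third bidder, no mechanism has a guarantee that vanishes with the regret uniformly over markets.

**Theorem 3.** *For every $\epsilon>0$ and $\delta\in(0,1)$ there is a $Q_0$ such that, in the two-bidder balance market with $Q\ge Q_0$, every mechanism has $\Gamma(\mathcal M,\epsilon)\ge\delta$. Consequently,*
$$1\le\Gamma_2(\epsilon)\le1+\epsilon .$$

The upper bound is (2). The lower bound is proved in Appendix C. It uses Ramsey's theorem to make the mechanism behave uniformly on an ordered family of instances, a device used in a different context by Alon et al. (2019).

Additional bidders do not help if the mechanism follows the usual auction conventions.

**Corollary 1.** *Consider the balance market with $n\ge3$ and $Q\ge Q_0$. Suppose that each bidder $\ell\ge3$ has a message that guarantees her a zero allocation, is paid nothing when her allocation is zero, and is never paid more than $1$. Then $\Gamma(\mathcal M,\epsilon)\ge\delta$.*

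**Proof.** Give these bidders cost $1$ for every nonzero allocation. Withdrawing is then a best response to every profile. Fixing their messages accordingly leaves a two-bidder mechanism, whose $\epsilon$-CCEs are $\epsilon$-CCEs of $\mathcal M$. Additional bidders can only lower $J(c)$, so Theorem 3 applies. ∎

Theorem 3 lets the market grow as $\epsilon$ shrinks. Exact efficiency fails already in the smallest market, as we prove in Appendix D.

**Proposition 1.** *In the two-bidder balance market with $Q=1$, every mechanism has an inefficient CCE for some cost profile.*

### 3.3 Dominant-Strategy Auctions

We call $\mathcal M$ a *dominant-strategy mechanism* if, for each $\{0,1\}$-valued cost function, each bidder has a message that is a best response to all messages of the others. This covers VCG and its truthful randomizations. It also covers dictatorship, which turns out to be essentially optimal in this class.

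**Theorem 4.** *Let $\epsilon>0$ and $\gamma\in(0,1)$, and let $L>3n/\epsilon$ be an integer. In the complementary market with $Q>3\max\{n^2L^2,1/\gamma\}$, every dominant-strategy mechanism has $\Gamma(\mathcal M,\epsilon)\ge(1-\gamma)(n-1)$.*

**Proof.** For a set $S$ of levels, let $c^S$ be the cost function equal to $0$ on $S$ and to $1$ on the other levels. Independently for each $\ell$, choose $N_\ell$ uniformly from $\{0,\dots,L-1\}$, and let $S_\ell$ consist of $N_\ell$ independent uniform levels. Let $m_\ell$ be a dominant message for $c^{S_\ell}$. Draw one more independent uniform level $k$, and let the true cost of bidder $\ell$ be $c^{S_\ell\cup\{k\}}$.

Let $\Phi_\ell(S)$ be her best-response utility against $m_{-\ell}$ under the cost $c^S$. It is nondecreasing in $S$ and varies by at most $1$. Under her true cost, $m_\ell$ earns at least $\Phi_\ell(S_\ell)$. Her largest gain at $m$ is therefore at most $\Phi_\ell(S_\ell\cup\{k\})-\Phi_\ell(S_\ell)$.

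Condition on $m_{-\ell}$, and let $f(i)$ be the expectation of $\Phi_\ell$ on a set of $i$ independent uniform levels. The nonnegative bound above has mean
$$\frac1L\sum_{i=0}^{L-1}\big[f(i+1)-f(i)\big]\le\frac1L .$$
By Markov's inequality, $m$ fails to be an $\epsilon$-CCE with probability at most $n/(L\epsilon)<1/3$. The sets $S_\ell$ fail to be pairwise disjoint with probability at most $n^2L^2/Q<1/3$. Since $k$ is independent of $m$, the mechanism gives $k$ a weight above $\gamma$ with probability at most $1/(\gamma Q)<1/3$.

Some realization avoids all three events. In that realization, level $k$ has social cost $0$ and every other level has social cost at least $n-1$. Hence $\Delta(m;c)\ge(1-\gamma)(n-1)$. ∎

## 4. Conclusion

With three or more bidders, an average regret of $\epsilon$ per bidder costs $n^2\epsilon$ to first order under the best mechanism in the worst market. With two bidders, or with dominant strategies, nothing essentially improves on dictatorship.

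The lower bounds are worst-case statements over markets, and a given small market may admit better guarantees. Mechanism 1 may also leave a bidder with a loss in individual rounds. It remains open to characterize the best guarantee market by market, and to determine how much protection against such losses is compatible with the rate $n^2\epsilon$.

## Appendix A. Dual Certificates

We express a guarantee over CCEs through linear programming duality, as in Nadav and Roughgarden (2010). We combine this with Kakutani's theorem: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

Let $\epsilon>0$ and $\Gamma(\mathcal M,\epsilon)<\delta$. A *certificate* for $c$ consists of weights $\alpha_\ell>0$ and mixed messages $s_\ell$ such that
$$\sum_\ell\alpha_\ell\le\frac\delta\epsilon,\qquad \Delta(\sigma;c)\le\delta+\sum_\ell\alpha_\ell\,g_\ell(s_\ell,\sigma;c)\quad\text{for all }\sigma.\tag{A.1}$$

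**Lemma 1.** *For every continuous map $\psi:(0,\infty)^n\to\mathcal C$, there is a pair $(\alpha,s)$ that is a certificate for $\psi(\alpha)$. In particular, taking $\psi$ constant, every cost profile has a certificate.*

**Proof.** For fixed $c$, maximizing $\Delta(\sigma;c)$ over $\epsilon$-CCEs is a feasible and bounded linear program. By duality, there are multipliers $y_{\ell k}\ge0$, indexed by $\ell$ and $k\in\mathcal K_\ell$, such that
$$\Delta(m;c)\le\Gamma(\mathcal M,\epsilon)+\sum_{\ell,k}y_{\ell k}\big[g_\ell(k,m;c)-\epsilon\big]\qquad\text{for all }m.\tag{A.2}$$
The gains are bounded uniformly in $c$. Hence there is a $\mu>0$, independent of $c$, such that adding $\mu$ to every multiplier preserves (A.2) once $\Gamma(\mathcal M,\epsilon)$ is replaced by $\delta$. Let $Y(c)$ be the set of vectors $y\ge\mu$ that satisfy this relaxed inequality. It is nonempty and convex, and the graph of $Y$ is closed.

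For $y\in Y(c)$, put $\alpha_\ell(y)=\sum_ky_{\ell k}$ and $s_\ell(k)=y_{\ell k}/\alpha_\ell(y)$. Average the inequality over the product distribution $s$. The weighted gains vanish and $\Delta\ge0$, so $\epsilon\sum_\ell\alpha_\ell\le\delta$. Thus $y$ defines a certificate, and $Y(c)$ lies in the compact convex set $\{y\ge\mu:\sum y_{\ell k}\le\delta/\epsilon\}$. On this set, apply Kakutani's theorem to $y\mapsto Y(\psi(\alpha(y)))$. ∎

## Appendix B. Proof of Theorem 2

Put $d=n^2\epsilon$. We may assume that $d<1/25$ and $\Gamma_n(\epsilon)<d$, since the lower bound is otherwise trivial. Fix $\delta\in(\Gamma_n(\epsilon),d)$ and $\gamma>0$.

Choose $Q$ so large that any $Q$ points of $[0,n^2]^n\times[0,1]^n$ include two at distance at most $\gamma$ in the maximum norm. In the complementary market of size $Q$, take a mechanism with $\Gamma(\mathcal M,\epsilon)<\delta$.

*Step 1: two cost profiles with matching weights.* For a level $k$ and a vector $\theta\in[0,1]^n$, let bidder $\ell$ have cost $0$ at level $k$ and cost $\theta_\ell$ at every other level. By Lemma 1, for each $k$ there is such a profile with a certificate $(\alpha,s)$ satisfying
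$$\theta_\ell=\frac{\min_j\alpha_j}{\alpha_\ell}\qquad\text{for all }\ell .$$
All weights are at most $\delta/\epsilon<n^2$. Hence there are two levels $k\neq k'$ whose data $(\theta,\alpha,s)$ and $(\theta',\alpha',s')$ satisfy $\|\theta-\theta'\|_\infty\le\gamma$ and $\|\alpha-\alpha'\|_\infty\le\gamma$.

Write $\beta=\min_j\alpha_j$, $V=\sum_\ell\theta_\ell\ge1$ and $V'=\sum_\ell\theta'_\ell$. The inequality between harmonic and arithmetic means gives
$$\lambda:=\frac\beta V=\Big(\sum_\ell\frac1{\alpha_\ell}\Big)^{-1}\le\frac1{n^2}\sum_\ell\alpha_\ell\le\frac\delta d<1.\tag{B.1}$$
It remains to show that $\lambda$ is close to $1$.

*Step 2: cancelling the payments.* For $\rho\in[0,1]^n$, let each bidder $\ell$ independently play $s_\ell$ with probability $\rho_\ell$ and $s'_\ell$ otherwise. Let $X(\rho)$ and $W(\rho)$ be the resulting probabilities of the levels $k$ and $k'$, and let $P_\ell(\rho)$ be the expected payment to bidder $\ell$. These functions are affine in each coordinate, so $|\partial_\ell X|,|\partial_\ell W|\le1$. The two certificates give
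$$V(1-X)\le\delta+\sum_\ell\alpha_\ell(1-\rho_\ell)\big(\partial_\ell P_\ell+\theta_\ell\,\partial_\ell X\big),\tag{B.2}$$
$$V'(1-W)\le\delta-\sum_\ell\alpha'_\ell\,\rho_\ell\big(\partial_\ell P_\ell+\theta'_\ell\,\partial_\ell W\big).\tag{B.3}$$

For $t\in[0,1]$, define
$$\phi(t)=t(1-t),\qquad\bar\alpha_\ell(t)=t\alpha_\ell+(1-t)\alpha'_\ell,\qquad\rho_\ell(t)=\frac{t\alpha_\ell}{\bar\alpha_\ell(t)} .$$
Each $\rho_\ell$ increases from $0$ to $1$, with derivative $\dot\rho_\ell=\alpha_\ell\alpha'_\ell/\bar\alpha_\ell^2$. Therefore
$$t\alpha_\ell(1-\rho_\ell)=(1-t)\alpha'_\ell\rho_\ell=\phi\,\bar\alpha_\ell\,\dot\rho_\ell .$$
Along this path, add $t$ times (B.2) to $1-t$ times (B.3). The payments cancel, leaving
$$tV(1-X)+(1-t)V'(1-W)\le\delta+\phi\sum_\ell\dot\rho_\ell\big(\bar\alpha_\ell\theta_\ell\,\partial_\ell X-\bar\alpha_\ell\theta'_\ell\,\partial_\ell W\big).$$

Since $\alpha_\ell\theta_\ell=\beta$, we have $|\bar\alpha_\ell\theta_\ell-\beta|\le\gamma$ and $|\bar\alpha_\ell\theta'_\ell-\beta|\le(n^2+1)\gamma$. Also $V'\ge V-n\gamma$. Applying the chain rule and dividing by $V\ge1$, we obtain
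$$t(1-X)+(1-t)(1-W)\le d+\lambda\phi\,\frac{\mathrm d}{\mathrm dt}(X-W)+\gamma\,\omega(t),\tag{B.4}$$
where $\omega=n+(n^2+2)\sum_\ell\dot\rho_\ell$ is nonnegative and $\int_0^1\omega=n^3+3n$.

*Step 3: integrating.* Let $h=(1+X-W)/2\in[0,1]$ and $H=t(1-h)+(1-t)h$. Since $X+W\le1$, we have $1-X\ge1-h$ and $1-W\ge h$. Thus (B.4) implies
$$H\le d+2\lambda\phi\dot h+\gamma\omega .$$
With $G=h-t$, we have $H=2\phi+G\dot\phi$, and hence
$$2\phi\dot h-H=2\phi\dot G-G\dot\phi=2\phi^{3/2}\frac{\mathrm d}{\mathrm dt}\big(G\phi^{-1/2}\big).$$
Moreover, $H\ge\min\{t,1-t\}\ge\phi$. Subtracting $\lambda H$ and dividing by $\phi^{3/2}$ therefore gives
$$(1-\lambda)\,\phi^{-1/2}\le d\,\phi^{-3/2}+2\lambda\frac{\mathrm d}{\mathrm dt}\big(G\phi^{-1/2}\big)+\gamma\,\omega\,\phi^{-3/2}.$$

We integrate over $[d,1-d]$ and bound the terms as follows.

- The left side contributes at least $2(1-2d)(1-\lambda)$, because $\phi\le1/4$.
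- The first term on the right contributes at most $4d\,\phi(d)^{-1/2}$, because $(4t-2)\phi^{-1/2}$ is an antiderivative of $\phi^{-3/2}$.
- The second term contributes at most $4d\,\phi(d)^{-1/2}$, because $G(1-d)\le d$ and $G(d)\ge-d$.

Together with (B.1), this yields
$$2(1-2d)\Big(1-\frac\delta d\Big)\le8\sqrt{\frac d{1-d}}+\gamma\,(n^3+3n)\,\phi(d)^{-3/2}.$$
This inequality no longer involves the market or the mechanism, so we may let $\gamma\to0$. For $d<1/25$, we have $(1-2d)\sqrt{1-d}>4/5$, and thus $1-\delta/d\le5\sqrt d$. Letting $\delta$ decrease to $\Gamma_n(\epsilon)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We use Ramsey's theorem in the following form. Given a number of colors and a size, there is an $N$ such that every coloring of the pairs in $\{1,\dots,N\}$ admits a subset of that size whose pairs all have the same color.

Let $\kappa=(1-\delta)/2$ and $D=\lceil2/\kappa\rceil$. The integer $N$ will be chosen in Step 3 and depends only on $\epsilon$ and $\delta$. Let $Q\ge Q_0:=ND^2+1$, and suppose that some mechanism has $\Gamma(\mathcal M,\epsilon)<\delta$.

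Label $ND^2$ of the dispatches in which both bidders supply a positive amount by the triples $(k,i,j)\in\{1,\dots,N\}\times\{1,\dots,D\}^2$. We call $k$ the block, $i$ the row and $j$ the column. Either bidder's allocation determines the dispatch, so costs can be specified on dispatches.

- Let $c_1^{k,i}$ be zero on all blocks below $k$ and on row $i$ of block $k$.
- Let $c_2^{k,j}$ be zero on all blocks above $k$ and on column $j$ of block $k$.

All other nonzero allocations cost $1$. Under the profile $(c_1^{k,i},c_2^{k,j})$, the dispatch $(k,i,j)$ has social cost $0$, and every other dispatch has social cost at least $1$. Fix a certificate for each of these profiles. Its weights sum to at most $1/\epsilon$.

*Step 1: each block has a profile with both weights at least $\kappa$.* Fix $k$ and $i$, and let $\nu$ be a Nash equilibrium for the costs $(c_1^{k,i},0)$. Under $(c_1^{k,i},c_2^{k,j})$, every gain at $\nu$ is at most $0$ for bidder 1 and at most $1$ for bidder 2. The certificate of this profile gives
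$$1-\Pr\nolimits_\nu[x=(k,i,j)]\le\delta+\alpha_2 .$$
If $\alpha_2<\kappa$, this probability exceeds $\kappa$, which can happen for fewer than $1/\kappa$ values of $j$. Hence fewer than $D/\kappa$ pairs $(i,j)$ have $\alpha_2<\kappa$. By symmetry, the same holds for $\alpha_1$. Since $2D/\kappa\le D^2$, some pair has both weights at least $\kappa$.

Choose such a pair for each block $k$. Denote its cost profile by $c^k$, its optimal dispatch by $z^k$, and its certificate by $(\alpha^k,s^k)$. By construction,
$$c_1^v\le c_1^a\quad\text{and}\quad c_2^v\le c_2^b\qquad\text{whenever }a<v<b.\tag{C.1}$$

*Step 2: utility differences are bounded.* For blocks $a$ and $b$, define
$$F_1(a,b)=u_1(s_1^a,s_2^b;c^a)-u_1(s^b;c^b),\qquad F_2(a,b)=u_2(s_1^a,s_2^b;c^b)-u_2(s^a;c^a).$$
We bound these quantities in terms of $\epsilon$ and $\kappa$ alone, however large the payments are.

Apply certificate $b$ to a profile in which one bidder deviates from $s^b$. The other bidder's term in (A.1) vanishes, so the deviation gains at most $\delta/\kappa\le1/\kappa$ under $c^b$. Changing the costs changes each utility by at most $1$. Under any costs, every gain at $s^b$ is therefore at most $B:=2+1/\kappa$.

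Next, apply certificate $a$ at $s^b$. The two gains $g_\ell=g_\ell(s^a_\ell,s^b;c^a)$ satisfy $\alpha_1^ag_1+\alpha_2^ag_2\ge-1$ and $g_\ell\le B$. It follows that
$$-\frac{1+B/\epsilon}{\kappa}\le g_\ell\le B .$$
Finally, $|F_1(a,b)-g_1|\le1$ and $|F_2(b,a)-g_2|\le1$. Since $a$ and $b$ were arbitrary, both $F_1$ and $F_2$ are bounded as claimed.

*Step 3: a profile that violates a certificate.* Color each pair $a<b$ by
$$\Big(\big\lfloor F_1(a,b)/(\kappa\epsilon)\big\rfloor,\ \big\lfloor F_2(a,b)/(\kappa\epsilon)\big\rfloor\Big).$$
By Step 2, the number of colors is bounded in terms of $\epsilon$ and $\kappa$. We can thus choose $N$, independently of the mechanism, so that some $D+2$ blocks have all their pairs of the same color.

Let $a$ and $b$ be the smallest and largest of these blocks, and let $\sigma=(s_1^a,s_2^b)$. Among the other $D$ blocks there is a $v$ with $\Pr_\sigma[x=z^v]\le1/D\le\kappa/2$. Hence $\Delta(\sigma;c^v)\ge1-\kappa/2$. By (C.1) and the choice of colors,
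$$g_1(s_1^v,\sigma;c^v)\le u_1(s_1^v,s_2^b;c^v)-u_1(s_1^a,s_2^b;c^a)=F_1(v,b)-F_1(a,b)\le\kappa\epsilon,$$
$$g_2(s_2^v,\sigma;c^v)\le u_2(s_1^a,s_2^v;c^v)-u_2(s_1^a,s_2^b;c^b)=F_2(a,v)-F_2(a,b)\le\kappa\epsilon .$$
Certificate $v$ now gives $1-\kappa/2\le\delta+\kappa=1-\kappa$, a contradiction. ∎

## Appendix D. Proof of Proposition 1

Identify a cost profile with the pair of costs of supplying the item. Let $\xi$ denote the probability that bidder 2 supplies it, and let $p_\ell$ denote expected payments. Suppose that every CCE is efficient for every cost profile. Consider
$$e=(0.1,0.9),\qquad a=(0.2,0.3),\qquad b=(0.7,0.8).$$
For each of these profiles, efficiency means $\xi=0$. The duality behind (A.2) also holds for $\epsilon=0$. For each $w\in\{e,a,b\}$, it gives weights $\alpha^w_\ell\ge0$ and mixed messages $s_\ell^w$ such that
$$0\le\Delta(\sigma;w)\le\alpha_1^wg_1(s_1^w,\sigma;w)+\alpha_2^wg_2(s_2^w,\sigma;w)\qquad\text{for all }\sigma.\tag{D.1}$$

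Both weights are positive. Indeed, if $\alpha_2^w=0$, then (D.1) forces $\xi=0$ at a Nash equilibrium for the costs $(w_1,0)$, and that equilibrium is inefficient. The costs $(1,w_2)$ exclude $\alpha_1^w=0$ in the same way. Write $ww'$ for the profile $(s_1^w,s_2^{w'})$. Applying (D.1) at $ww$ and at unilateral deviations from it shows that $ww$ is a Nash equilibrium for $w$ with $\xi=0$.

We use the following observation.

(M) Suppose that bidder 1 best-responds at a profile with $\xi=0$. At any strictly lower cost she still best-responds, and all her best responses yield $\xi=0$ and the same payment to her. The same holds for bidder 2 at any strictly higher cost.

This holds because the change in cost lowers the gain of each deviation by a positive multiple of its $\xi$.

Let $w\in\{a,b\}$. By (M), $ww$ is a Nash equilibrium for $e$, so both gains in (D.1) for $e$ vanish at $ww$. By (M) again,
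$$\xi(ew)=\xi(we)=0,\qquad p_1(ew)=p_1(ww),\qquad p_2(we)=p_2(ww).$$
At $ee$, a switch to $s^w_\ell$ therefore leaves the allocation unchanged. Its gain is the same under $w$ as under $e$, and is thus nonpositive. By (D.1) for $w$, both gains vanish. Consequently,
$$p_1(ae)=p_1(be),\qquad p_2(ea)=p_2(eb).$$

Apply (D.1) for $b$ at $ae$. The gain of bidder 1 is zero. So bidder 2, with cost $0.8$, is at least as well off at $ab$ as at $ae$, and hence as at $aa$. By (M), $\xi(ab)=0$ and $p_2(ab)=p_2(aa)$. Symmetrically, (D.1) for $a$ at $eb$ gives $p_1(ab)=p_1(bb)$.

At $ab$, bidder 1 therefore best-responds with cost $0.7$, and bidder 2 best-responds with cost $0.3$. By (M), $ab$ is a Nash equilibrium for the costs $(0.6,0.4)$. The item is supplied by the more expensive bidder, which is a contradiction. ∎
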